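# Scaling the Likelihood Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rescaling the coordinates of a model in algebraic statistics changes its maximum likelihood degree. We ask whether the coordinates that come from statistics make this degree as small as possible. They do so for rank deficient matrices and for singular symmetric matrices of every size. For a mixture of two coins they do so when the number of tosses is large, but not when it is four. For the Grassmannian of lines they miss the minimum by an exponential factor, and we determine that minimum up to an absolute constant factor.

## 1. Introduction

The *maximum likelihood (ML) degree* of a projective variety is the number of complex critical points of its likelihood function for generic data. It depends on the coordinates. Hoşten, Khetan and Sturmfels [HKS, §5] computed it for seven determinantal models, first in their statistical coordinates and then after multiplying each coordinate by a random constant. The degree went up every time, and they remarked that the statistical coordinates appear to give the smallest value. However, a random scaling always gives the *largest* value. Here we compare the statistical coordinates with **all** scalings.

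We start with the opening example of [HKS]. One of two biased coins is picked at random and tossed four times. The distributions of the number of heads lie on the first of the following two hypersurfaces:

$$
\det\begin{bmatrix}12p_0&3p_1&2p_2\\3p_1&2p_2&3p_3\\2p_2&3p_3&12p_4\end{bmatrix}=0,
\qquad
\det\begin{bmatrix}6p_0&3p_1&2p_2\\3p_1&2p_2&3p_3\\2p_2&3p_3&6p_4\end{bmatrix}=0 .
$$

Its ML degree is $12$, and a random scaling raises this to $16$. The second hypersurface is obtained by doubling the weights of the outcomes $0$ and $4$. We shall see that its ML degree is $10$, and that no scaling does better.

Scalings have been studied mainly for toric models [ABB, CHKO, TW, Old], where the principal $A$-determinant detects a drop in the ML degree. The seven models of [HKS] are not toric. They belong to four infinite families: matrices, symmetric matrices, coin mixtures and Grassmannians. Formulas in the statistical coordinates were found by Rodriguez and Wang [RW] for matrices of rank two, and by Friedman [Fr2] for the Grassmannian $G(2,n)$. We know of no earlier work on the minimum over scalings for these four families.

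Section 2 collects the tools we need, all of which concern Euler characteristics. In Section 3 we prove that the statistical coordinates are the unique minimizer for the maximal minors of a matrix, and for the determinant of a symmetric matrix.

Section 4 treats the coin models. For four tosses we compute the ML degree of every scaling. For $129$ or more tosses we show that the statistical coordinates are again the unique minimizer.

For Grassmannians the roles of small and large models are reversed. In Section 5 we show that the Plücker coordinates are optimal for $G(2,4)$ and $G(2,5)$, but not for any $G(2,n)$ with $n\ge10$. The positive scaling $p_{ij}\mapsto(j-i)\,p_{ij}$ replaces Friedman's value $(n-3)!\,(2^{n-1}-n)$ by the number of rook placements on an $n\times(n-3)$ board. This number has order $(n-3)!\,n^{5/4}e^{2\sqrt n}$. In Section 6 we prove that this is the order of the minimum, and we list the cases that remain open.

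## 2. Scaled Models and Euler Characteristics

Let $X\subset\mathbb P^N$ be an irreducible variety that lies in no hyperplane.

**Definition 1.** For $c\in(\mathbb C^*)^{N+1}$, let $\mathrm{ML}(X,c)$ be the ML degree of the image of $X$ under $p_i\mapsto c_ip_i$. This is the number of critical points of
$$\sum u_i\log p_i-\Big(\sum u_i\Big)\log\Big(\sum c_ip_i\Big)$$
on $X_{reg}\setminus\mathcal V(p_0\cdots p_N\sum c_ip_i)$ for generic $u$. The scaling $c$ is *optimal* if it minimizes $\mathrm{ML}(X,c)$. Two scalings are *equivalent* if their ratio maps $X$ to itself.

We write $[P]$ for $1$ if the statement $P$ is true and for $0$ otherwise. For a constructible function $\varphi$ we set $\int\varphi\,d\chi=\sum_k k\,\chi(\varphi^{-1}(k))$. The Euler characteristic $\chi$ is additive, and for a morphism $Z\to Z'$ the number $\chi(Z)$ is the integral over $Z'$ of the Euler characteristics of the fibers. A variety is *very affine* if it is closed in a torus. We use three known facts.

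**(E1)** Let $Z$ be an irreducible closed subvariety of a torus, with local Euler obstruction $\mathrm{Eu}_Z$. A generic linear combination of the logarithms of the coordinates has exactly $(-1)^{\dim Z}\int\mathrm{Eu}_Z\,d\chi$ critical points on $Z_{reg}$. They are nondegenerate, and they avoid any given proper closed subset. For smooth $Z$ their number is $(-1)^{\dim Z}\chi(Z)$. See [FK, Huh] and [RW, §2].

**(E2)** The Euler obstruction is $1$ at smooth points and is unchanged by taking a product with a line. At the vertex of the cone over a smooth projective variety $V$ it equals $\chi(V)-\chi(V\cap H)$, where $H$ is a generic hyperplane [Dim, §4.1].

**(E3)** A very affine variety $Z$ of pure dimension $d$ that is locally a set-theoretic complete intersection satisfies $(-1)^d\chi(Z)\ge0$. Indeed, $\mathbb C_Z[d]$ is perverse [Dim, §5.1], and perverse sheaves on a torus have nonnegative Euler characteristic [FK].

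The next statement is a form of the duality of Rodriguez [Rod, Corollary 1].

**Proposition 2.** *Let $Y\subset\mathbb C^{N+1}$ be the cone over the dual variety of $X$, and let $Y_c=\{y\in Y: y_i\ne c_i\text{ for all }i\}$. If the dual variety is smooth, then*
$$\mathrm{ML}(X,c)=(-1)^{\dim Y}\big(\chi(Y_c)+\mathrm{Eu}_Y(0)-1\big).$$

*Proof.* Let $\mathcal N$ be the conormal variety of the cone over $X$. It is irreducible of dimension $N+1$. Normalize $p$ by $\sum c_ip_i=\sum u_i$. Then $p$ is critical if and only if $y=c-u/p$ is conormal at $p$. The normalization follows from the equations $u_i=p_i(c_i-y_i)$, because $\sum p_iy_i=0$ on $\mathcal N$. So $\mathrm{ML}(X,c)$ is the number of solutions of these equations in $\mathcal N$. By biduality, the same solutions give the critical points of $\sum u_i\log(c_i-y_i)$ on $Y_c$. Now apply (E1). ∎

## 3. Matrix Models

For a symmetric matrix $(p_{ij})$ we encode a scaling by a symmetric matrix $c$, so that the linear form in Definition 1 is $\sum_{i,j}c_{ij}p_{ij}$. For both general and symmetric matrices, the statistical coordinates are then given by the all-ones matrix $\mathbf 1$. Every $c$ of rank one is equivalent to $\mathbf 1$.

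**Theorem 3.** *Let $m\ge n\ge2$. Let $X$ be the variety of $m\times n$ matrices of rank less than $n$, or the variety of singular symmetric $n\times n$ matrices. Then $\mathrm{ML}(X,c)\ge\mathrm{ML}(X,\mathbf 1)$, with equality if and only if $c$ has rank one.*

The proof uses deletion and contraction, as in the theory of gain graphs [Zas]. Some of our unknowns are allowed to vanish, and this creates negative terms that we must avoid.

A *system* $G$ consists of $k$ unknowns and a list of monomials $m_a$. Each unknown is either *affine*, ranging over $\mathbb C$, or *toric*, ranging over $\mathbb C^*$. Each monomial is a product of at most two factors $x^{\pm1}$, and only toric unknowns may be inverted. A monomial is an *edge* if it involves two unknowns and a *loop* if it involves exactly one. For nonzero constants $c_a$ we put
$$e(G,c)=(-1)^k\chi\{x: m_a(x)\neq c_a\text{ for all }a\},\qquad d(G,c)=e(G,c)-e(G,\mathbf 1).$$

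To *contract* an edge $a$, solve $m_a=c_a$ for one of its unknowns, substitute, and declare the other unknown toric. The new system $G/a$ does not depend on $c$. Its constants $c/a$ are all $1$ when $c=\mathbf 1$. By additivity,
$$d(G,c)=d(G\setminus a,c)+d(G/a,c/a).\tag{1}$$

We call $G$ *anchored* if it has a set $M$ of disjoint edges between affine unknowns such that every affine unknown carries a loop, or is joined to a toric unknown, or is covered by $M$. Contracting any edge preserves this property.

**Lemma 4.** *If $G$ is anchored, then $d(G,c)\ge0$.*

*Proof.* By (1) and induction on the number of edges, we may assume that no $G\setminus a$ is anchored. Then each edge lies in $M$, or it joins a toric unknown to an affine unknown that occurs in no other monomial. In the second case that affine unknown ranges over $\mathbb C$ minus a point, so $e(G,c)=0$ for all $c$.

Hence we may assume that all edges lie in $M$. Ignore the constant monomials for the moment. Then $e(G,c)$ is a product over the edges and the remaining unknowns. Each edge $xy$ has an end, say $y$, without a loop, since otherwise it could be deleted. The fiber over $x$ has Euler characteristic $[x=0]$, so the edge contributes the factor $1$.

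Any other unknown contributes the number of values excluded by its loops, minus one if it is affine. This factor is nonnegative. The number of excluded values is at least the largest absolute value of an exponent in these loops. Equality holds for $c=\mathbf 1$, because the exponents are $\pm1$ or $\pm2$. Thus $e(G,c)\ge e(G,\mathbf 1)\ge0$. Finally, a constant monomial makes $e(G,\mathbf 1)=0$ and leaves $e(G,c)\ge0$. ∎

*Proof of Theorem 3.* In the symmetric case $Y=\{xx^T:x\in\mathbb C^n\}$. Let $G$ have $n$ affine unknowns and the monomials $x_ix_j$ for $i\le j$. The map $x\mapsto xx^T$ is two-to-one away from the origin, so Proposition 2 gives
$$\mathrm{ML}(X,c)-\mathrm{ML}(X,\mathbf 1)=\tfrac12\,d(G,c).$$
Every unknown has a loop, so all systems obtained from $G$ by deleting and contracting edges are anchored. By (1) and Lemma 4, these operations never increase $d$, and $d(G,c)\geq 0$.

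Suppose that $c$ does not have rank one, and normalize $c_{ii}=1$. Either some $c_{ij}^2\ne1$, or all entries are $\pm1$ and some triangle has $c_{ij}c_{ik}c_{jk}=-1$. Delete all other edges. Contract the edge $ij$ in the first case, and two edges of the triangle in the second. The resulting toric unknown avoids four values, against two for $c=\mathbf 1$, and each other unknown contributes the factor $1$. So $d(G,c)>0$.

In the rectangular case $Y$ consists of the matrices of rank at most one. We must bound
$$D(c)=(-1)^{m+n-1}\big(\chi(Y_c)-\chi(Y_{\mathbf 1})\big).$$
Drop the conditions $y_{1j}\neq c_{1j}$ for $j=1,\dots,n-1$, in this order. Step $j$ adds a piece on which $y_{1j}=c_{1j}$. On that piece we write uniquely $y_{ik}=x_iz_k$ with $x_1=1$ and $z_j=c_{1j}$. The piece is given by a system $(G_j,c^{(j)})$ in the other $m+n-2$ unknowns, all affine. It has all edges $x_iz_k$, a loop at each $x_i$, and a loop at each $z_k$ with $k>j$. It is anchored, because $z_1,\dots,z_{j-1}$ can be matched with $x_2,\dots,x_j$.

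After these steps only the condition $y_{1n}\neq c_{1n}$ remains in the first row. Project onto the other rows. A fiber has Euler characteristic $1$ if these rows form a nonzero matrix whose last column vanishes, and $0$ otherwise. Let $c'$ be $c$ without its first row and last column. We obtain
$$D(c)=D(c')+\sum_{j=1}^{n-1}d(G_j,c^{(j)}).$$
For matrices with one column, $Y_c$ is a torus and $D=0$. So $D(c)\ge0$ by induction.

Finally, normalize the first row and column of $c$ to be all ones, and suppose that $c_{ik}\neq1$. Every unknown of $G_1$ has a loop. Choose a spanning tree containing the edge $x_iz_k$, delete the other edges, and contract the tree. One toric unknown remains. It avoids at least two values, against one for $c=\mathbf 1$. Hence $D(c)>0$. ∎

**Example 5.** For symmetric $3\times3$ matrices, $e(G,c)$ is $13$ for $c=\mathbf 1$ and $33$ for generic $c$. Here $\mathrm{Eu}_Y(0)=1$, so the ML degree is $(e-1)/2$. This gives the values $6$ and $16$ in [HKS]. ∎

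## 4. Coin Models

Let $n\geq4$, and let $X_n\subset\mathbb P^n$ be the secant variety of the rational normal curve $\Gamma=\{(1:t:\cdots:t^n)\}$. We record a scaling as the polynomial $f(t)=\sum c_it^i$. It is equivalent to $\lambda f(\mu t)$ for all $\lambda,\mu\in\mathbb C^*$. The mixture of two coins tossed $n$ times is the scaling $f=(1+t)^n$.

For $n=4$ we may assume $f=1+2\alpha t+\beta t^2+2\gamma t^3+t^4$. Consider the following nine conditions, whose labels are explained in the proof below.

$$
\begin{array}{llll}
024: & \beta^2=4, &\qquad 0134: & \alpha^2=\gamma^2,\\
123: & \beta^2=8\alpha\gamma, &\qquad 0123: & \beta=\alpha^2+2\gamma/\alpha,\\
023: & \beta^3=27\gamma^2, &\qquad 1234: & \beta=\gamma^2+2\alpha/\gamma,\\
124: & \beta^3=27\alpha^2, &\qquad 0124: & (\beta-\alpha^2)^2=4,\\
 & &\qquad 0234: & (\beta-\gamma^2)^2=4.
\end{array}\tag{2}
$$

**Theorem 6.** *If exactly $k$ of the conditions (2) hold, then*
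$$\mathrm{ML}(X_4,f)=16-k+[f\text{ is a square}].$$
*The minimum is $10$. Up to equivalence, it is attained exactly at $(1+t+t^2)^2$ and $(1+4t-2t^2)^2$.*

*Proof.* By Terracini's Lemma, $Y$ consists of the squares $(x+yt+zt^2)^2$. This is the cone over a smooth projected Veronese surface, so $\mathrm{Eu}_Y(0)=3-2=1$. Let $H_0,\dots,H_4\subset\mathbb C^3$ be the surfaces
$$x^2=1,\quad xy=\alpha,\quad y^2+2xz=\beta,\quad yz=\gamma,\quad z^2=1 .$$
Let $S_j$ be the sum of the Euler characteristics of their $j$-fold intersections. Proposition 2 and inclusion-exclusion give
$$\mathrm{ML}(X_4,f)=-1+\tfrac12(S_1-S_2+S_3-S_4+S_5).$$

We have $S_1=2+0+2+0+2=6$. The pairs $01,02,24,34$ each meet in two copies of $\mathbb C$, the pair $04$ in four, and the other pairs in copies of $\mathbb C^*$. So $S_2=12$.

The triples $012,013,134,234$ have two points each, and $014,034$ have four. The triples $024,123,023,124$ lead to the equations
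$$y^2=\beta\pm2,\qquad y^4-\beta y^2+2\alpha\gamma=0,\qquad y^3-\beta y\pm2\gamma=0,\qquad y^3-\beta y\pm2\alpha=0 .$$
They have $8,4,6,6$ points, and each loses two points exactly when its condition in (2) holds. So $S_3=40$ generically. A quadruple has two points if its condition holds and is empty otherwise. Finally, $S_5=2\,[f\text{ is a square}]$. This proves the formula.

If $\alpha^2\ne\gamma^2$, then at most one condition holds in each of the pairs $\{023,124\}$, $\{0123,0124\}$ and $\{1234,0234\}$. So $k\le5$. If $\alpha^2=\gamma^2$, the substitution $t\mapsto\sqrt{-1}\,t$ lets us assume $\gamma=\alpha$. Then $f$ is a square if and only if $\beta=\alpha^2+2$.

Suppose that $f$ is not a square. Then $k\ge6$ would force $\beta=\alpha^2-2$ and $\beta^3=27\alpha^2$. This gives $(\alpha^2,\beta)=(8,6)$ or $(-1,-3)$, where $k=5$. So the ML degree is at least $11$.

Suppose that $f$ is a square. Then all five quadruple conditions hold. Condition $024$ says $\alpha^2=-4$, condition $123$ says $\alpha^2=2$, and both $023$ and $124$ say $(\alpha^2-1)^2(\alpha^2+8)=0$. The minimum $10$ therefore occurs exactly at $\alpha^2=1$ and $\alpha^2=-8$. ∎

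**Theorem 7.** *For $n\ge129$, the scaling $(1+t)^n$ is optimal for $X_n$, and it is the only optimal scaling up to equivalence.*

*Proof.* Let $f$ have $r$ distinct roots. The case $r=1$ is the class of $(1+t)^n$. Put $U=X_n\setminus\mathcal V(p_0\cdots p_n\sum c_ip_i)$.

*Step 1: The Euler obstruction.* On the chart $p_0=1$, take as coordinates the coefficients of $T,\dots,T^n$ in $(\sum p_iT^i)^{-1}$. At a general point of $X_n$ this series is, modulo $T^{n+1}$,
$$\frac{(1-sT)(1-tT)}{1-bT}=1-p_1T+\frac{(b-s)(b-t)T^2}{1-bT}.$$
So this chart of $X_n$ is a line times the cone over a rational normal curve of degree $n-2$. By (E2), the Euler obstruction is $4-n$ along $\Gamma$ and $1$ elsewhere. Since $\chi(U\cap\Gamma)=-r$, fact (E1) gives
$$\mathrm{ML}(X_n,f)=-\chi(U\setminus\Gamma)-(n-4)r.\tag{3}$$

*Step 2: Three kinds of lines.* Each point of $U\setminus\Gamma$ lies on a unique secant or tangent line of $\Gamma$. The lines that involve only the points $0$ and $\infty$ miss $U$.

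The lines joining $0$ to some $t\in\mathbb C^*$ give the points $(1+z:t:\cdots:t^n)$ with $z\neq0,-1,-f(t)/c_0$. Their Euler characteristic is the number of $t\in\mathbb C^*$ with $f(t)\in\{0,c_0\}$. This is at most $r+n-1$. The same bound holds at $\infty$.

The tangent lines give the points $p_i=t^i(i-z)$ with $z\notin\{0,\dots,n\}$ and $tf'(t)\ne zf(t)$. If $f$ has $r'$ multiple roots, their Euler characteristic is
$$nr'+r+\#\{t\in\mathbb C^*: tf'(t)/f(t)\in\{0,\dots,n\}\}\ \le\ (2n+2)r-2 .$$
Here we used that $tf'/f$ has degree $r$ and takes the values $0$ and $n$ at $0$ and $\infty$. All bounds so far are equalities when $r=1$.

The other secant lines give the points $p_i=t^i(x^i-z)$, each one twice. Here $x\in\mathbb C^*\setminus\{1\}$, the number $z\in\mathbb C^*$ avoids $Z_x=\{1,x,\dots,x^n\}$, and $f(xt)\neq zf(t)$. Let $g(x)$ be the number of distinct common roots of $f(t)$ and $f(xt)$, and let $e(x)\ge g(x)$ be the degree of their gcd. Define $\tau$ and $\sigma$ by
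$$\tau(x,z)=\#\{t\in\mathbb C^*:f(xt)=zf(t)\ne0\}=n-e(x)-[z=1]-[z=x^n]-\sigma(x,z).\tag{4}$$
The function $f(xt)/f(t)$ has degree $n-e(x)>0$ and takes the values $1$ and $x^n$ at $0$ and $\infty$. So $\sigma(x,z)\ge0$. Integrating (4) over $z\in\mathbb C^*$ gives $g(x)-2r=-2-\sum_z\sigma(x,z)$, and hence
$$\textstyle\sum_z\sigma(x,z)\le2r-2.\tag{5}$$
For fixed $x$, the set of allowed pairs $(t,z)$ has Euler characteristic
$$g(x)|Z_x|+2r-g(x)+\sum_{z\in Z_x}\tau(x,z)\ \le\ 2r-2+n|Z_x|-\sum_{z\in Z_x}\sigma(x,z).\tag{6}$$
Equality holds for all but finitely many $x$, and for all $x$ when $r=1$.

Put $\phi_i=f(t)/t^i$. The curve $\phi_i(s)=\phi_i(t)$ in $(\mathbb C^*)^2$ is reduced, so a general line $s=xt$ meets it transversally. Hence $\sigma(x,x^i)=0$ for general $x$, and the sum $\Sigma=\sum_x\sum_{z\in Z_x}\sigma(x,z)$ is finite. It vanishes for $r=1$, by (5). We integrate (6) over $\mathbb C^*\setminus\{1\}$, which has Euler characteristic $-1$, divide by two, and insert all contributions into (3). The result is
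$$\mathrm{ML}(X_n,f)-\mathrm{ML}(X_n,(1+t)^n)\ \ge\ \tfrac12\Sigma-(3n-1)(r-1).\tag{7}$$

*Step 3: A lower bound for $\Sigma$.* Let $\sigma_i=\sum_x\sigma(x,x^i)$. We compute in two ways the Euler characteristic of
$$C_i=\{(s,t)\in(\mathbb C^*)^2: s\neq t,\ \phi_i(s)=\phi_i(t)\ne0\}.$$
Projecting to $x=s/t$ and using (4), we get $\chi(C_i)=-(2n-2)-\sum_xe(x)-\sigma_i$. If the roots of $f$ have multiplicities $m_1,\dots,m_r$, then
$$\textstyle\sum_xe(x)=\sum_{a\ne b}\min(m_a,m_b)\le n(r-1).$$

Next, let $w\in\mathbb C^*$ have $n-\delta_w$ preimages in $\mathbb C^*$ under $\phi_i$. The complement of the roots of $f$ in $\mathbb C^*$ has Euler characteristic $-r$, so $\sum\delta_w=r$. Projecting $C_i$ to $w$ gives
$$\chi(C_i)=\int(n-\delta_w)(n-\delta_w-1)\,d\chi=-(2n-2)r+\sum\delta_w(\delta_w-1).$$
Since $\max\delta_w\le r$, the last sum is at most $(r-1)\max\delta_w$. Writing $\nu_i=n-\max\delta_w$ and comparing the two computations, we find $\sigma_i\ge(r-1)(\nu_i-2)$.

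For $1\le i\le n-2$, choose $F=f-wt^i$ and $G=f-w't^{i+1}$ with $\nu_i$ and $\nu_{i+1}$ distinct roots. Then $F-G=t^i(w't-w)$, so $\gcd(F,G)$ has degree $\epsilon\le1$. The Mason–Stothers Theorem [Sto] states that three coprime polynomials with sum zero, not all constant, have degrees less than the number of distinct roots of their product. After dividing by the gcd, it gives $n-\epsilon<\nu_i+\nu_{i+1}+2-\epsilon$. Thus $\sigma_i+\sigma_{i+1}\ge(r-1)(n-5)$, and
$$\sum_{i=0}^n\sigma_i\ \ge\ \tfrac12(r-1)(n-5)(n-2).$$

On the left, $\sigma(x,z)$ is counted once for each $i$ with $x^i=z$. This happens at most five times unless $x$ is a root of unity of order $d\le n/5$, and then it happens at most $n/d+1$ times. There are at most $d$ roots of unity of order $d$, so (5) gives
$$\sum_{i=0}^n\sigma_i\ \le\ 5\Sigma+(2r-2)\sum_{1\le d\le n/5}(n-4d)\ \le\ 5\Sigma+\tfrac{6}{25}(r-1)n^2 .$$
Therefore the right side of (7) is at least $(r-1)(13n^2-1675n+750)/500$. This is positive for $r\ge2$ and $n\ge129$. ∎

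## 5. Grassmannians

A scaling of the Plücker coordinates of $G(2,n)$ is a skew-symmetric matrix $c$ with nonzero entries off the diagonal. It is equivalent to $(\lambda_i\lambda_jc_{ij})$ for all $\lambda\in(\mathbb C^*)^n$. The *standard* scaling has $c_{ij}=1$ for $i<j$. Its ML degree is $(n-3)!\,(2^{n-1}-n)$, by [Fr2, Theorem 1.1].

Let $\rho(p,q)=\sum_k k!\binom pk\binom qk$ be the number of placements of non-attacking rooks on a $p\times q$ board.

**Theorem 8.** *If $c$ has rank two, for instance if $c_{ij}=j-i$, then*
$$\mathrm{ML}(G(2,n),c)=\rho(n,n-3).$$
*For every $n\ge10$ this is less than the ML degree of the standard scaling.*

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| standard | 4 | 22 | 156 | 1368 | 14400 | 177840 | 2530080 | 40844160 |
| rank two | 5 | 31 | 229 | 1961 | 19081 | 207775 | 2501801 | 32989969 |

The quotient $\rho(n,n-3)/(n-3)!$ is the Laguerre value $L^{(3)}_{n-3}(-1)$. By Perron's formula [Sze, Theorem 8.22.3], it is asymptotic to $n^{5/4}e^{2\sqrt n}/(2\sqrt{\pi e})$.

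Our method is to forget one column at a time, as is done for other Grassmannian models in [ABF, Fr1]. A scaling of rank two defines a Schubert hyperplane; see [MPW] for arrangements of such hyperplanes.

Fix any scaling $c$ and a set $S$ of $s\ge2$ indices. Let $U_S$ be the space of tuples $(v_j)_{j\in S}$ of pairwise independent vectors in $\mathbb C^2$, modulo $GL_2$, such that
$$Q_S=\sum_{i<j}c_{ij}\det(v_i,v_j)\ne0 .$$
By (E1), $A(S)=\chi(U_S)$ is the ML degree of the scaled Grassmannian on $S$. For $h\notin S$ put $w_h=\sum_{j\in S}c_{jh}v_j$, so that $Q_{S\cup h}=Q_S+\det(w_h,v_h)$.

For a set $E$ of indices outside $S$, let $Z(S,E)$ be the space of pairs $(v,\ell)$, modulo $GL_2$, where $v$ represents a point of $U_S$ and $\ell\subset\mathbb C^2$ is a line through the origin. We require that $\ell$ contains no $v_j$, and that it contains $w_h$ for all $h\in E$. We set
$$K(S,h)=\chi(Z(S,\{h\})),\qquad T(S,h)=\chi(U_S\cap\{w_h=0\}).$$
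For $s=2$ we have $A(S)=K(S,h)=1$.

Two indices $i,h$ are *twins in* a set $S'$ if the ratio $c_{ji}/c_{jh}$ is the same for all $j\in S'\setminus\{i,h\}$. **An index has at most two twins.** To see this, normalize $c_{jh}=1$ for all $j$. Each twin $i$ of $h$ then has a constant $\lambda_i=c_{ji}\ne0$. Any two twins satisfy $\lambda_i=-\lambda_j$, which is impossible for three.

**Lemma 9.** *We have*
$$A(S\cup h)=(s-2)A(S)+K(S,h).\tag{8}$$
*For $s\ge3$ we have $T(S,h)\ge0$ and*
$$K(S,h)\ \ge\ A(S)+T(S,h)+\sum_iK(S\setminus i,h),\tag{9}$$
*where $i$ runs over the elements of $S$ that are not twins of $h$ in $S\cup h$. If $c$ has rank two, then there are no such twins, $T(S,h)=0$, and (9) is an equality.*

*Proof.* We use the identity
$$\chi\{\lambda\in\mathbb C^*:a+b\lambda\ne0\}=-[a\ne0]\,[b\neq0].\tag{10}$$
On $U_{S\cup h}$, fix $(v_j)_{j\in S}$ and the line $\ell$ spanned by $v_h$. By (10), the fiber has Euler characteristic $-[Q_S\neq0]\,[w_h\notin\ell]$. So $A(S\cup h)=K(S,h)-\chi(Z(S,\emptyset))$. Since $\chi(Z(S,\emptyset))=(2-s)A(S)$, this proves (8).

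The fiber of $Z(S,\{h\})$ over $v\in U_S$ has Euler characteristic
$$1+[w_h=0]-\sum_{i\in S}[\det(w_h,v_i)=0].$$
On the subset of $U_S$ where $\det(w_h,v_i)=0$, fix the vectors other than $v_i$ and the line spanned by $v_i$, and apply (10) again. This gives
$$K(S,h)=A(S)+T(S,h)+\sum_{i\in S}\Big(K(S\setminus i,h)-\chi\big(Z(S\setminus i,\{i,h\})\big)\Big).\tag{11}$$

Write $v_j=x_je_j$ with fixed directions $e_j$. Then $w_h=0$ is a pair of independent linear equations in $x$. As $U_S$ is smooth, very affine and of even dimension, (E3) gives $T(S,h)\ge0$.

If $i$ is a twin of $h$, then $Z(S\setminus i,\{i,h\})=Z(S\setminus i,\{h\})$, and the summand in (11) vanishes. Otherwise, for fixed directions and fixed $\ell$, the conditions $w_i,w_h\in\ell$ are two independent linear equations in $x$. The space $Z(S\setminus i,\emptyset)$ is smooth, very affine and of odd dimension. Indeed, it is the fiber product of $U_{S\setminus i}$ and $\mathcal M_{0,s}$ over $\mathcal M_{0,s-1}$, or $\mathbb C^*$ when $s=3$. So (E3) gives $\chi(Z(S\setminus i,\{i,h\}))\le0$, and (9) follows.

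If $c$ has rank two, then up to equivalence $c_{ij}=y_j-y_i$ with distinct $y_i$, and there are no twins. For any index set put $W_0=\sum v_j$ and $W_1=\sum y_jv_j$. Then
$$Q=\det(W_0,W_1),\qquad w_h=y_hW_0-W_1,\qquad\det(w_i,w_h)=(y_h-y_i)\,Q .$$
Since $Q\ne0$, the sets $U_S\cap\{w_h=0\}$ and $Z(S\setminus i,\{i,h\})$ are empty. ∎

By induction, Lemma 9 shows that $K(S,h)\ge A(S)\ge1$ always holds.

*Proof of Theorem 8.* By Lemma 9, the numbers $a_s=A(S)$ and $k_s=K(S,h)$ depend only on $s$. They satisfy $a_2=k_2=1$ and
$$a_{s+1}=(s-2)a_s+k_s,\qquad k_s=a_s+s\,k_{s-1}.\tag{12}$$
Removing a row or a column from the board shows that $\rho(s,s-3)$ and $\rho(s,s-2)$ satisfy the same recursions. They have the same values $1$ and $4$ at $s=3$, so $a_s=\rho(s,s-3)$ and $k_s=\rho(s,s-2)$.

We claim that $k_s\le(s-2)a_s$ for $s\ge9$. For $s=9$ this reads $1047376\le7\cdot207775$. If it holds for $s-1$, then $k_{s-1}\le a_s/2$, and so $k_s\le(1+s/2)a_s\le(s-2)a_s$. Hence $a_{s+1}\le2(s-2)a_s$ for $s\ge9$. The standard ML degree grows by a factor of at least $2(s-2)$ in the same step, and it exceeds $a_s$ at $s=10$. ∎

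**Example 10.** Let $c$ be generic. For $s=3$ we have $T=1$, and the spaces $Z$ in (11) are empty. For $s=4$ we have $T=6$, and each of these spaces is $\mathbb P^1$ minus four points. So (8) and (11) give the ML degrees $2+1+3=6$ and $18+6+4\cdot(5+2)=52$ found in [HKS]. ∎

**Proposition 11.** *The standard scaling is optimal for $G(2,4)$ and $G(2,5)$.*

*Proof.* By the table, we may assume that $c$ does not have rank two. Let $h=n$ and $S=\{1,\dots,n-1\}$. Then $Q_S$ does not vanish identically on $\{w_h=0\}$. Otherwise the skew form $(c_{ij})_{i,j\in S}$ would vanish on the kernel of the linear form $(c_{jh})_{j\in S}$, and $c$ would have rank two.

For $n=4$ it follows that $T(S,h)=1$. Lemma 9 shows that the ML degree is at least $3$ plus the number of non-twins of $h$. So it is at least $4$, and equality requires that $h$ has two twins.

For $n=5$, the tuples of pairwise independent vectors with $w_h=0$ form a copy of $\mathcal M_{0,5}$, which has Euler characteristic $2$. So $T(S,h)\ge2$ by (E3). By (8) and the case $n=4$, each $K(S\setminus i,h)$ is at least $3$. Lemma 9 now bounds the ML degree below by $23$, unless $h$ has two twins and $A(S)=4$.

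In that case label the twins $1$ and $4$. We can normalize all $c_{ij}$ with $i<j$ to be $1$, except for $c_{23}$. The index $4$ must have two twins in $S$, which forces $c_{23}=\pm1$. After possibly exchanging $2$ and $3$, this is the standard scaling, whose ML degree is $22$. ∎

## 6. A Lower Bound for All Scalings

We now show that the scaling in Theorem 8 is optimal up to a constant factor.

**Theorem 12.** *There is an absolute constant $\eta>0$ such that*
$$\mathrm{ML}(G(2,n),c)\ \ge\ \eta\,\rho(n,n-3)$$
*for all $n\ge4$ and all scalings $c$.*

In the absence of twins, (8) and (9) dominate the recursion (12). So twins are the only obstacle. The next lemma shows that having many twins makes the ML degree large for a different reason.

**Lemma 13.** *If $S$ contains $m\ge2$ disjoint pairs of twins, then $A(S)\ge(s-3)!\,2^{m-2}$.*

*Proof.* By (8), we may assume that $S$ is the union of the pairs $\{k,k'\}$ for $k=1,\dots,m$. For a quadratic form $Q$ in $d$ unknowns, let
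$$\mu(Q)=(-1)^{d-1}\chi\{x\in(\mathbb C^*)^d/\mathbb C^*:Q(x)\neq0\}\ \ge0 .$$
Write $v_j=x_je_j$ with general directions $e_j$, and regard $Q_S$ as a form in $x$.

*Step 1: $A(S)\ge(s-3)!\,\mu(Q_S)$.* We degenerate the data, in the spirit of [ABF]. Let $L_0$ be a generic combination of the logarithms of the cross-ratios of the directions. By (E1), it has $|\chi(\mathcal M_{0,s})|=(s-3)!$ nondegenerate critical points on $\mathcal M_{0,s}$, all in general position. On the fiber of $U_S$ over each of them, a generic log-likelihood function $L_1$ has $\mu(Q_S)$ nondegenerate critical points.

By the Implicit Function Theorem, $L_0+\varepsilon L_1$ has at least $(s-3)!\,\mu(Q_S)$ nondegenerate critical points for small $\varepsilon\ne0$. This function is itself a log-likelihood function, and these critical points persist when its data are perturbed.

*Step 2: Removing the first pair.* Normalize $c_{jk}=c_{jk'}$ for all $j\notin\{k,k'\}$, and put $V_k=x_ke_k+x_{k'}e_{k'}$. Then
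$$Q_S=\sum_{k<l}c_{kl}\det(V_k,V_l)+\sum_kq_k(V_k),\qquad q_k(V)=c_{kk'}\frac{\det(V,e_{k'})\det(e_k,V)}{\det(e_k,e_{k'})}.$$
As $e_k$ and $e_{k'}$ vary, the matrix of $q_k$ runs over the surface of symmetric $2\times2$ matrices with determinant $\theta_k=-c_{kk'}^2/4\ne0$.

Write $Q_S=Q'+ax_1+bx_{1'}+\delta x_1x_{1'}$ and $Q''=Q'-ab/\delta$. Here $a$ and $b$ are nonzero linear forms in the other unknowns, and $\delta$ is a nonzero constant. By (10), the set of $(x_1,x_{1'})\in(\mathbb C^*)^2$ with $Q_S\ne0$ has Euler characteristic
$$[Q'\ne0]+[Q''\ne0]-[a=0,\,Q'\ne0]-[b=0,\,Q'\neq0].$$
Integrating and using (E3), we get $\mu(Q_S)\ge\mu(Q'')$. Moreover $Q''=R+\sum_{k\ge2}q_k(V_k)$, where the form $R(V_2,\dots,V_m)$ depends only on the directions $e_1,e_{1'}$. The restriction of $R$ to each single $V_k$ is that of $-ab/\delta$, and so it is nonzero.

*Step 3: Doubling.* It suffices to prove the following claim. If $R(V_1,\dots,V_t)$ is a quadratic form whose restrictions $R_k$ to the $V_k$ are all nonzero, then $\mu(R+\sum q_k)\ge2^{t-1}$ for general directions.

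The coefficients of $x_1^2$ and $x_{1'}^2$ are $R_1(e_1)$ and $R_1(e_{1'})$, and both are nonzero. This settles the case $t=1$. For the induction step, note that $P+Lx+\delta x^2$ with $\delta\neq0$ has exactly $[P\neq0]+[L^2\neq4\delta P]$ distinct nonzero roots $x$. Hence
$$\mu(P+Lx+\delta x^2)=\mu(P)+\mu(P-L^2/4\delta).\tag{13}$$

For a nonzero vector $\xi\in\mathbb C^2$, consider two affine-linear functions of $q_1$:
$$\det(R_1+q_1)=\det R_1+\theta_1+\mathrm{tr}(\mathrm{adj}(q_1)R_1),$$
$$\xi^T\mathrm{adj}(R_1+q_1)\,\xi=\xi^T\mathrm{adj}(R_1)\,\xi+\mathrm{tr}(\mathrm{adj}(q_1)\,\xi\xi^T).$$
Both are nonconstant. If they were proportional, then $R_1$ would be a multiple of $\xi\xi^T$, and their constant terms would be $\theta_1\ne0$ and $0$, a contradiction. The surface on which $q_1$ moves is irreducible and lies in no plane. So $R_1+q_1$ is invertible for general $q_1$, and $\xi^T(R_1+q_1)^{-1}\xi$ is not constant.

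We may therefore apply (13) to $x_1$ and then to $x_{1'}$. Among the four resulting forms are the restriction to $V_1=0$ and the Schur complement of the block of $V_1$. The first clearly satisfies the hypothesis of the claim for $t-1$. In the second, $R_k$ is replaced by $R_k-B_k^T(R_1+q_1)^{-1}B_k$, where $B_k$ is an off-diagonal block of $R$. This equals $R_k$ if $B_k=0$, and it is a nonconstant function of $q_1$ otherwise. So it is nonzero for general $q_1$. By induction, each of the two forms contributes at least $2^{t-2}$. ∎

*Proof of Theorem 12.* Let $a_s\le k_s$ be the numbers in (12). We have
$$k_s\le s!\sum_j s^j/j!^2\le s!\,e^{2\sqrt s}.$$
Call an $s$-element set *rich* if it contains at least $s^{3/4}$ disjoint pairs of twins. Put $\varepsilon_s=3(s^{3/4}+1)/\binom{s+1}2$. By Lemma 13, we can fix an absolute constant $s_0\ge3$ with two properties: $\sum_{s>s_0}\varepsilon_s\le\frac12$, and $A(S)\ge k_s$ whenever $S$ is rich and $s>s_0$.

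Let $\gamma=1/k_{s_0}$, and define the deficits
$$\alpha(S)=\max\Big(0,\,1-\frac{A(S)}{\gamma a_s}\Big),\qquad\kappa(S,h)=\max\Big(0,\,1-\frac{K(S,h)}{\gamma k_s}\Big).$$
Since $K(S,h)\ge A(S)\ge1$, both deficits vanish if $s\le s_0$ or if $S$ is rich. Lemma 9 and (12) give
$$\alpha(S\cup h)\le\frac{(s-2)a_s}{a_{s+1}}\,\alpha(S)+\frac{k_s}{a_{s+1}}\,\kappa(S,h),$$
$$\kappa(S,h)\le\frac{a_s}{k_s}\,\alpha(S)+\frac{k_{s-1}}{k_s}\sum_{i\in S}\Big(\kappa(S\setminus i,h)+[S\text{ is not rich}]\,[i,h\text{ are twins in }S\cup h]\Big).$$
In each line the weights sum to one.

If $S$ is not rich, then $S\cup h$ has at most $s^{3/4}+1$ disjoint pairs of twins. Each index has at most two twins, so $S\cup h$ has at most $3(s^{3/4}+1)$ pairs of twins altogether. Choose $(S,h,i)$ uniformly at random with $|S|=s$. Given $S\cup h$, the pair $\{i,h\}$ is uniform in this set. Hence the product of the two brackets has mean at most $\varepsilon_s$.

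Let $\bar\alpha_s$ and $\bar\kappa_s$ be the mean deficits over all $S$ and $h$ in $\{1,\dots,n\}$ with $|S|=s$. Averaging the two inequalities gives
$$\bar\alpha_{s+1}\le\max(\bar\alpha_s,\bar\kappa_s),\qquad\bar\kappa_s\le\max(\bar\alpha_s,\bar\kappa_{s-1})+\varepsilon_s.$$
Therefore $\alpha(\{1,\dots,n\})\le\sum_{s>s_0}\varepsilon_s\le\frac12$, and the theorem holds with $\eta=\gamma/2$. ∎

The following table shows what our results give for the seven models of [HKS]. Its last two rows are taken from that paper.

| Model | $3\times3$ | $3\times3$ sym | $3\times4$ | $X_4$ | $X_5$ | $G(2,4)$ | $G(2,5)$ |
|---|---|---|---|---|---|---|---|
| optimal | 10 | 6 | 26 | **10** | open | 4 | 22 |
| statistical | 10 | 6 | 26 | 12 | 39 | 4 | 22 |
| generic | 39 | 16 | 164 | 16 | 54 | 6 | 52 |

We have not settled the following questions.

**Problem 14.** Is $(1+t)^n$ optimal for $X_n$ when $5\le n\le128$? Does Theorem 3 hold for matrices of every rank?

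**Problem 15.** Is the standard scaling of $G(2,n)$ optimal for $6\le n\le9$? Is $\rho(n,n-3)$ the exact minimum for large $n$?
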